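\documentclass{siamltex}

\usepackage{amssymb,amsmath}

\newcommand{\nv}{\mathbf{n}}
\newcommand{\tv}{{\boldsymbol{\tau}}}
\newcommand{\Vd}{\mathbf{V}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathrm{Id}}
\newcommand{\somap}{\mathbf{S}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\dual}[1]{\langle #1 \rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\Diag}{diag}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}

\newtheorem{remark}[theorem]{Remark}

\title{Uncontrollable Subspaces of Arbitrary Dimension for Linearized Shape-Dependent Flow Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the operators which assign to a planar domain the wall velocity of potential flow and the wall shear stress of Stokes flow. Leith\"auser, Pinnau and Fe{\ss}ler obtained approximate controllability of their linearizations by normal deformations, under a curvature condition in the first case and up to a finite dimensional subspace in the second. We show that neither restriction can be dropped and that any finite number of directions can be lost. Take a smooth simply connected domain and smooth inflow data for which the observable has no zero on the closed wall. For every $N$ there is a smooth perturbation of the wall, arbitrarily small in $C^{1,1/2}$, after which the observable still has no zero there and exactly $N$ directions are uncontrollable. The inflow is unchanged. The exponent is sharp: smooth wall perturbations which are small in $C^{1,\beta}$ with $\beta>1/2$ cannot increase the number of uncontrollable directions. For Stokes flow every $N\ge1$ also occurs in the disc, for suitable inflow data with almost constant wall shear stress.
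\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}
We ask how many variations of a wall observable can be out of reach of infinitesimal normal deformations of the wall. The two observables are those of Leith\"auser, Pinnau and Fe{\ss}ler \cite{LPF}: the tangential velocity $\somap_p$ of a potential flow and the shear stress $\somap_s$ of a Stokes flow. Suppose that the observable has no zero on the wall. According to \cite{LPF}, the linearization $d\somap_p$ has dense image in $L^2$ if the wall has nonnegative curvature, and $d\somap_s$ has dense image modulo a finite dimensional subspace. It is left undecided there whether this subspace is ever needed. We call the codimension of the closure of the image the \emph{defect}. For both operators and for fixed inflow data, we show that every finite defect occurs arbitrarily $C^{1,1/2}$-close to any smooth simply connected domain whose observable has no zero on the closed wall. In contrast, the defect is upper semicontinuous at such a domain in $C^{1,\beta}$ for every $\beta>1/2$. For $\somap_s$ we also obtain every positive defect in the disc by varying the inflow, so convexity does not help in the Stokes case.

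The question comes from the design of polymer distributors, where a wall is to be shaped so that it carries a desired shear stress \cite{LPF}. For this purpose one would like to know that the defect vanishes, or at least that it is bounded in terms of the number of wall segments and the range of the stress. Our examples exclude both. They are smooth, the flow does not separate from the wall, and the wall, its normal and its stress are uniformly close to those of the original design.

Controllability by the shape of the domain was studied for the Laplace equation by Chenais and Zuazua \cite{CZ}, whose adjoint method is used in \cite{LPF}. We know of no earlier example of a positive defect for a nonvanishing observable. Our construction draws on two other subjects. The first is boundary homogenization. Oscillations with wavelength $k^{-1}$ and amplitude $k^{-3/2}$ are known to create an additional boundary term for viscous flow with slip \cite{CLS}, for hinged plates \cite{AL} and for a fourth order Steklov problem \cite{FL}; see also \cite{FeL}. We use the same scaling. In the Stokes case, however, the boundary coefficient depends on the flow in the perturbed domain. We handle this through a symmetry of the shape derivative and an argument of Krein and Lax \cite{Lax}, and we find an attractive potential which can be prescribed freely. The second subject is the construction of multiple eigenvalues. The idea of carrying a multiplicity through a singular limit by Brouwer's theorem is due to Colin de Verdi\`ere \cite{CdV}, following Arnold. Large Steklov multiplicities on surfaces of growing genus are obtained in \cite{Jammes, AB}. Here the topology is fixed, and we use clusters of point interactions on one boundary arc. Their approximation by narrow wells follows the classical treatment of planar Schr\"odinger operators in \cite{AGHH}.

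Section \ref{sec:setup} fixes the class of domains and defines the defect. Section \ref{sec:wall} treats perturbations of the wall for both flows at once. There we identify the defect with the nullity of a bilinear form, determine how this form depends on the shape, and construct the examples. Section \ref{sec:disc} deals with the disc, and Section \ref{sec:conclusion} draws conclusions. The standard results which we use are collected in Appendix \ref{sec:appendix}. The main results are Theorems \ref{thm:flex}, \ref{thm:rigid} and \ref{thm:disc}.

\section{Geometric Setup}
\label{sec:setup}
A \emph{flow domain} is a bounded simply connected domain $\Omega\subset\R^2$ of class $C^\infty$ whose boundary $\Gamma$ is divided into finitely many arcs of positive length. These belong alternately to the wall $\Gamma^w$, which is open, and to the in- and outflow part $\Gamma^{in}$, which is closed. Both parts are nonempty. \emph{Inflow data} are a function $g\in C^\infty(\Gamma)$ which is constant on each wall arc.

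We write $\nv$ for the outer normal and put $\tv=(-\nv_2,\nv_1)^\intercal$. Boundary points are identified with their arc length parameter $x$, and a prime denotes $\partial_\tv$. The curvature is defined by $\nv'=\kappa\tv$. We denote by $|D|$ and $\dual{D}$ the Fourier multipliers $|\xi|$ and $(1+\xi^2)^{1/2}$, and by $\norm{\cdot}_{j,\beta}$ the norm of $C^{j,\beta}$. Functions on $\Gamma^w$ are extended by zero when a nonlocal operator is applied to them.

Fix a flow domain $\Omega_0$ with inflow data $g$. For a function $\gamma$ on $\Gamma_0$ let
\begin{align}
 \theta_\gamma(x+t\nv(x)):=\chi_0(t)\gamma(x)\nv(x),\qquad \Phi_\gamma:=\I+\theta_\gamma,
\end{align}
where $\chi_0$ is a fixed cutoff function with small support and $\chi_0(0)=1$. If $\gamma\in C_c^\infty(\Gamma_0^w)$ is small in $C^1$, then $\Omega_\gamma:=\Phi_\gamma(\Omega_0)$ is a flow domain with the same in- and outflow part. We equip it with the data $g\circ\Phi_\gamma^{-1}$. These agree with $g$ on $\Gamma_0^{in}$ and take the same constant values on the wall arcs. The length element of $\Gamma_\gamma$ is $J_\gamma\,dx$, and its normal and tangent at $\Phi_\gamma(x)$ satisfy
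\begin{align}
\label{eq:frame}
 J_\gamma=\big((1+\kappa\gamma)^2+\gamma'^2\big)^{1/2},\qquad
 \nv\cdot\nv_\gamma=\frac{1+\kappa\gamma}{J_\gamma},\qquad
 \nv\cdot\tv_\gamma=\frac{\gamma'}{J_\gamma}.
\end{align}

Any flow domain $\Omega$, and in particular any $\Omega_\gamma$, can serve as the reference domain in \cite{LPF}. The shape operator $\somap$ evaluates an observable on the wall of $(\I+\theta)(\Omega)$ and composes it with $\I+\theta$. Its linearization $d\somap(v)$ is the derivative at $\theta=0$ in the direction of a field with boundary values $v\nv$. Here $v$ vanishes on $\Gamma^{in}$ and is of class $C^{2,1}$ for potential flow and $C^{4,1}$ for Stokes flow.

\begin{definition}[Defect]
The uncontrollable subspace at $\Omega$ is the orthogonal complement $(\im d\somap)^\perp$ in $L^2(\Gamma^w)$. Its dimension is the defect $\defect(\Omega)$.
\end{definition}

Thus $d\somap$ is approximately controllable exactly when the defect is zero. If $d\somap$ has dense image modulo a subspace, that subspace has dimension at least $\defect(\Omega)$.

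\section{Perturbation of the Wall}
\label{sec:wall}
We first recall the two operators and state the results. Then we reduce the problem to a symmetric form on a fixed space. We show that an oscillating wall subtracts a potential from this form, and we construct potentials which give a kernel of prescribed dimension.

\subsection{Definition of the Shape Operators and Problem Statement}
The stream function $\Psi$ and the observable $z$ of the potential flow operator $\somap_p$ are given by
\begin{align}
 \Delta\Psi=0\ \mbox{ in }\Omega,\qquad \Psi=g\ \mbox{ on }\Gamma,\qquad z:=-\partial_\nv\Psi|_\Gamma .
\end{align}
For the Stokes operator $\somap_s$ they are given by
\begin{align}
 \Delta\Delta\Psi=0\ \mbox{ in }\Omega,\qquad \Psi=g,\ \ \partial_\nv\Psi=0\ \mbox{ on }\Gamma,\qquad z:=\omega|_\Gamma,
\end{align}
where $\omega=-\Delta\Psi$ is the vorticity. In both cases we call the flow \emph{attached} if $z$ has no zero on $\overline{\Gamma^w}$. We write $z_\gamma$ for the observable of $\Omega_\gamma$ and set
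\begin{align}
 \sigma_\gamma:=z_\gamma\circ\Phi_\gamma\in C^\infty(\Gamma_0).
\end{align}
The following two theorems hold for each of the operators $\somap_p$ and $\somap_s$.

\begin{theorem}
\label{thm:flex}
Let the flow in $\Omega_0$ be attached, and let $N\in\N_0$ and $\varepsilon>0$. Then there is $\gamma\in C_c^\infty(\Gamma_0^w)$ with
\begin{align}
 \norm{\gamma}_{1,1/2}+\norm{\sigma_\gamma-\sigma_0}_{0,1/2}<\varepsilon
\end{align}
such that the flow in $\Omega_\gamma$ is attached and $\defect(\Omega_\gamma)=N$. If $\defect(\Omega_0)=0$, the support of $\gamma$ can be placed in any given open subarc of the wall.
\end{theorem}

\begin{theorem}
\label{thm:rigid}
Let the flow in $\Omega_0$ be attached, and let $1/2<\beta<1$. Then there is $\varepsilon>0$ such that for all $\gamma\in C_c^\infty(\Gamma_0^w)$ with $\norm{\gamma}_{1,\beta}<\varepsilon$ the flow in $\Omega_\gamma$ is attached and $\defect(\Omega_\gamma)\le\defect(\Omega_0)$.
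\end{theorem}

\begin{remark}
Theorem \ref{thm:rigid} needs no bound on $\gamma''$. For attached potential flow it therefore extends approximate controllability from a convex wall to nearby walls with arbitrarily negative curvature.
\end{remark}

\subsection{Characterization of the Defect}
Let $\mathcal P$ be the harmonic extension operator of $\Omega$ and $\Lambda=\partial_\nv\mathcal P$ the Dirichlet-to-Neumann map. Define $B\mu:=\Delta\phi|_\Gamma$, where $\phi$ is biharmonic with $\phi=0$ and $\partial_\nv\phi=\mu$ on $\Gamma$. For an attached flow, the linearizations computed in \cite[Sections 3 and 4]{LPF} can be written as
\begin{align}
\label{eq:dS}
 d\somap(v)=-A(zv)|_{\Gamma^w},\qquad
 A:=\begin{cases}\Lambda+\kappa&\mbox{for }\somap_p,\\ B-\partial_\nv\omega/\omega&\mbox{for }\somap_s.\end{cases}
\end{align}
Here $\partial_\nv\omega/\omega$ is extended smoothly from $\overline{\Gamma^w}$ to $\Gamma$.

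Let $c>0$. We say that a real symmetric pseudodifferential operator $A$ on $\Gamma$ is \emph{of type $c$} if $A-c|D|$ has order zero. Green's formula gives $\int_\Omega\Delta\phi\,\mathcal Ph=\int_\Gamma\mu h$, that is, $B=(\mathcal P^*\mathcal P)^{-1}$. By Lemma \ref{lem:symbols}, the operator in \eqref{eq:dS} is therefore of type $c=1$ for $\somap_p$ and of type $c=2$ for $\somap_s$.

An operator of type $c$ defines a symmetric form $\dual{A\mu,\tilde\mu}$ on
\begin{align}
 V:=\{\mu\in H^{1/2}(\Gamma);\ \mu=0\mbox{ a.e. on }\Gamma^{in}\},
\end{align}
which is the closure of $C_c^\infty(\Gamma^w)$ in $H^{1/2}(\Gamma)$. We identify a form with the induced map $V\to V'$ and call the dimension of its kernel its \emph{nullity}. The form of $A$ is a compact perturbation of the form of $c\dual{D}$. Hence it is Fredholm of index zero, and $A-\lambda$ is invertible for all real $\lambda$ outside a discrete set.

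\begin{lemma}
\label{lem:kernel}
Let $A$ be of type $c$ and $\mu\in L^2(\Gamma^w)$. Then $A\mu=0$ in the sense of distributions on $\Gamma^w$ if and only if $\mu$ belongs to $V$ and to the kernel of the form of $A$. In particular, the defect of an attached flow is the nullity of the form of the operator in \eqref{eq:dS}.
\end{lemma}
\begin{proof}
For the first claim we only have to show that a distributional solution lies in $V$. Identify a wall arc with an interval $I\subset\R$, and let $\mu_I$ be the restriction of $\mu$ to $I$, extended by zero to $\R$. Operators of order zero are bounded on $L^2$, and the other wall arcs have positive distance from $I$. Hence $|D|\mu_I=f$ on $I$ for some $f\in L^2(I)$, where $|D|$ now acts on the line. The Lax--Milgram lemma gives $u\in H^{1/2}(\R)$, supported in $\bar I$, with $|D|u=f$ on $I$. Since $|D|$ is the derivative of the Hilbert transform, the Hilbert transform of $\mu_I-u$ is constant on $I$. Lemma \ref{lem:tricomi} yields $\mu_I=u$. Thus $\mu\in V$.

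By \eqref{eq:dS}, $d\somap$ is continuous from $H_0^1(\Gamma^w)$ to $L^2(\Gamma^w)$. So the closure of its image does not change if we admit only $v\in C_c^\infty(\Gamma^w)$. Then $zv$ runs through $C_c^\infty(\Gamma^w)$, and $\mu\perp\im d\somap$ means that $A\mu=0$ on $\Gamma^w$.
\end{proof}

\begin{remark}
For $\somap_s$ this kernel consists of the normal derivatives of the weak $H^2$ solutions of the homogeneous biharmonic problem in \cite[Section 4]{LPF}. The exceptional space is written there in terms of $H^4$ solutions. We use the weak solutions, so that no regularity has to be assumed at the end points of the wall.
\end{remark}

\subsection{Dependence on the Shape}
For $0<\beta<1$ let $C_w^{1,\beta}$ be the space of functions in $C^{1,\beta}(\Gamma_0)$ which vanish on $\Gamma_0^{in}$.

\begin{lemma}
\label{lem:analytic}
Let $0<\beta<1$. The map $\gamma\mapsto\sigma_\gamma$ extends to an analytic map from a ball around zero in $C_w^{1,\beta}$ to $C^{0,\beta}(\Gamma_0)$. Let $T_\gamma$ denote its derivative. If the ball is small enough, then for all $\gamma\in C_c^\infty(\Gamma_0^w)$ in it
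\begin{align}
\label{eq:tame}
 \norm{\sigma_\gamma-\sigma_0-T_0\gamma}_{1,\beta}\le C\norm{\gamma}_{1,\beta}\norm{\gamma}_{2,\beta},
\end{align}
and on the set of these $\gamma$ the map is continuous from $C^{2,\beta}$ to $C^{1,\beta}$.
\end{lemma}
\begin{proof}
Let $\gamma\in C_c^\infty(\Gamma_0^w)$. Put $H=D\theta_\gamma$, and let a hat denote composition with $\Phi_\gamma$. For potential flow we have
\begin{align}
 \Div\big(D\hat\Psi\,(\I+H)^{-1}\cof(\I+H)\big)=0\ \mbox{ in }\Omega_0,\qquad \hat\Psi=g\ \mbox{ on }\Gamma_0,
\end{align}
and we set $Y=D\hat\Psi$. For Stokes flow we use the velocity $\uv=(\partial_2\Psi,-\partial_1\Psi)^\intercal$ and the pressure $p$, which exists because $\Omega_\gamma$ is simply connected. They satisfy
\begin{align}
\begin{aligned}
 \Div\big((D\hat\uv\,(\I+H)^{-1}-\hat p\,\I)\cof(\I+H)\big)&=0&&\mbox{in }\Omega_0,\\
 \tr\big(D\hat\uv\,(\I+H)^{-1}\big)&=0&&\mbox{in }\Omega_0,\\
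 \hat\uv&=g'\nv&&\mbox{on }\Gamma_0.
\end{aligned}
\end{align}
We normalize $\hat p$ to have mean zero and set $Y=(D\hat\uv,\hat p)$.

In both cases the boundary values do not depend on $\gamma$. Subtracting the equations for $\gamma=0$ gives
\begin{align}
\label{eq:fixed}
 Y=Y_0+\mathcal L[m(H)Y],\qquad \sigma_\gamma=b(H,\nv)\,Y|_{\Gamma_0}.
\end{align}
Here $Y_0$ is smooth, $\mathcal L$ is the solution operator of Theorem \ref{thm:schauder}, and $m$ and $b$ are matrix valued functions, analytic for small $H$, with $m(0)=0$. The space $C^{0,\beta}$ is a Banach algebra, and $\gamma\mapsto H$ is bounded and linear from $C^{1,\beta}$ to $C^{0,\beta}$. So the Neumann series for \eqref{eq:fixed} gives the analytic extension. The series is the same for all $\beta$.

Now put $e_0=\norm{\gamma}_{1,\beta}$, $e_1=\norm{\gamma}_{2,\beta}$ and $Z=Y-Y_0$. We use the product estimate
\begin{align}
 \norm{fh}_{1,\beta}\le C\big(\norm{f}_{0,\beta}\norm{h}_{1,\beta}+\norm{f}_{1,\beta}\norm{h}_{0,\beta}\big).
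\end{align}
Let $m_1$ be the linear part of $m$. For small $e_0$ the chain rule gives
\[
 \norm{m(H)}_{0,\beta}\le Ce_0,\qquad \norm{m(H)}_{1,\beta}\le Ce_1,\qquad \norm{m(H)-m_1(H)}_{1,\beta}\le Ce_0e_1,
\]
and the same bounds hold for $b(H,\nv)-b(0,\nv)$. From \eqref{eq:fixed} we get $\norm{Z}_{0,\beta}\le Ce_0$ and $\norm{Z}_{1,\beta}\le C(e_1+e_0\norm{Z}_{1,\beta})$. Since $Z$ is smooth, the last term can be absorbed, so that $\norm{Z}_{1,\beta}\le Ce_1$. Consequently
\[
 Z-\mathcal L[m_1(H)Y_0]=\mathcal L\big[(m(H)-m_1(H))Y_0+m(H)Z\big]
\]
is $O(e_0e_1)$ in $C^{1,\beta}$. Inserting this in the formula for $\sigma_\gamma$ proves \eqref{eq:tame}. The continuity follows by the same absorption from
\[
 Y-\tilde Y=\mathcal L\big[m(H)(Y-\tilde Y)+(m(H)-m(\tilde H))\tilde Y\big],
\]
where $\tilde Y$ and $\tilde H$ belong to a second perturbation $\tilde\gamma$.
\end{proof}

For the rest of this section the flow in $\Omega_0$ is attached. Unless stated otherwise, $\gamma\in C_c^\infty(\Gamma_0^w)$ lies in a sufficiently small fixed ball of $C^{1,1/5}$. By Lemma \ref{lem:analytic} the flow in $\Omega_\gamma$ is then attached as well. Let $A_\gamma$ be its operator \eqref{eq:dS}, and let $V$ refer to $\Omega_0$. Put $\rho_\gamma:=(1+\kappa\gamma)\sigma_\gamma$ and define, for $w,\tilde w\in V$,
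\begin{align}
 Q_\gamma(w,\tilde w):=\dual{A_\gamma\mu_w,\mu_{\tilde w}}_{\Gamma_\gamma},\qquad
 \mu_w:=(\rho_\gamma w/J_\gamma)\circ\Phi_\gamma^{-1}.
\end{align}
The factor $\rho_\gamma/J_\gamma$ is smooth and has no zero on the closed wall. Lemma \ref{lem:kernel} therefore shows that
\begin{align}
\label{eq:defnull}
 \defect(\Omega_\gamma)=\mbox{nullity of }Q_\gamma .
\end{align}
The next lemma splits $Q_\gamma$ into a part which will turn out to be stable and a potential.

\begin{lemma}
\label{lem:split}
For $w,\tilde w\in C_c^\infty(\Gamma_0^w)$ we have
\begin{align}
 Q_\gamma(w,\tilde w)=t_\gamma(w,\tilde w)+\int_{\Gamma_0}W_\gamma\,w\tilde w\,dx,
\end{align}
where
\begin{align}
 t_\gamma(w,\tilde w):=-\int_{\Gamma_0}\rho_\gamma\,(T_\gamma w)\,\tilde w\,dx,\qquad
 W_\gamma:=\frac{\rho_\gamma\,\gamma'\,\sigma_\gamma'}{J_\gamma^2}.
\end{align}
In particular, $t_\gamma$ is symmetric and extends to a bounded form on $V$.
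\end{lemma}
\begin{proof}
We have $\Phi_{\gamma+tw}=(\I+t\Vd)\circ\Phi_\gamma$ with $\Vd=\theta_w\circ\Phi_\gamma^{-1}$. So $T_\gamma w$ is the pull-back of the material derivative of $z_\gamma$ in the direction $\Vd$. This derivative is linear in $\Vd$. By \eqref{eq:frame}, the normal and tangential components of $\Vd$ at $\Phi_\gamma(x)$ are $w(1+\kappa\gamma)/J_\gamma$ and $w\gamma'/J_\gamma$.

By \eqref{eq:dS} the normal part contributes $-A_\gamma\mu_w$. The tangential part vanishes near $\Gamma_0^{in}$, so its flow preserves both the domain and the inflow data. It therefore contributes its tangential component times the arc length derivative of $z_\gamma$, which is $\sigma_\gamma'/J_\gamma$. Thus
\begin{align}
\label{eq:T}
 T_\gamma w=-(A_\gamma\mu_w)\circ\Phi_\gamma+\frac{\gamma'\sigma_\gamma'}{J_\gamma^2}\,w\qquad\mbox{on }\Gamma_0^w .
\end{align}
Multiply by $\rho_\gamma\tilde w=J_\gamma\,\mu_{\tilde w}\circ\Phi_\gamma$ and integrate.
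\end{proof}

Lemma \ref{lem:analytic} controls $T_\gamma$ in H\"older norms only. The symmetry of $t_\gamma$ converts this into a bound on $V$.

\begin{lemma}
\label{lem:lax}
As forms on $V$, $\norm{t_\gamma-t_{\tilde\gamma}}\le C\norm{\gamma-\tilde\gamma}_{1,1/5}$.
\end{lemma}
\begin{proof}
Put $\eta=\norm{\gamma-\tilde\gamma}_{1,1/5}$. By Lemma \ref{lem:analytic}, the operator $\mathcal T=\rho_\gamma T_\gamma-\rho_{\tilde\gamma}T_{\tilde\gamma}$ maps $C_w^{1,1/5}$ to $C^{0,1/5}$ with norm at most $C\eta$. It is symmetric with respect to the $L^2$ product on $C_c^\infty(\Gamma_0^w)$. It is also continuous for the $C^{1,1/10}$ norm, in which these functions are dense in $C_w^{1,1/5}$. Hence it is symmetric on $C_w^{1,1/5}$.

We construct a projection $R$ of $C^{1,1/5}(\Gamma_0)$ onto $C_w^{1,1/5}$. Let $Ru=0$ on $\Gamma_0^{in}$, and let $Ru=u$ on the wall away from its end points. Near an end point $x=0$, with the wall on the side $x>0$, let
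\[
 Ru(x)=u(x)+\chi(x)\big(6u(-x)-16u(-2x)+9u(-3x)\big),\qquad x>0,
\]
where $\chi$ is a cutoff with small support which equals one near zero. Both $Ru$ and $(Ru)'$ vanish at $0$, so $R$ is a bounded projection. Its $L^2$ adjoint satisfies $R^*f=f$ on the wall and
\[
 R^*f(x)=6(\chi f)(-x)-8(\chi f)(-x/2)+3(\chi f)(-x/3),\qquad x<0.
\]
As $6-8+3=1$, the operator $R^*$ is bounded on $C^{0,1/5}(\Gamma_0)$.

It follows that $K=\dual{D}^{-1/2}R^*\mathcal TR\dual{D}^{-1/2}$ is $L^2$-symmetric on $C^{0,7/10}(\Gamma_0)$ and has norm at most $C\eta$ on that space. We now argue as in \cite{Lax}. If $u\in C^{0,7/10}$ and $\norm{u}_{L^2}=1$, symmetry gives $\norm{K^ju}_{L^2}^2\le\norm{K^{2j}u}_{L^2}$ for all $j$. Therefore
\[
 \norm{Ku}_{L^2}\le\limsup_{j\to\infty}\norm{K^{2^j}u}_{L^2}^{2^{-j}}\le C\eta .
\]
For $w,\tilde w\in C_c^\infty(\Gamma_0^w)$ we have $\int(\mathcal Tw)\tilde w=(K\dual{D}^{1/2}w,\dual{D}^{1/2}\tilde w)_{L^2}$, and the claim follows.
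\end{proof}

For the potential we use the inequality $\norm{w(\cdot+t)-w}_{L^2}\le C|t|^{1/2}\norm{w}_V$. It implies that every product $F=bw\tilde w$ with $b\in C^{0,1/2}$ satisfies
\begin{align}
\label{eq:product}
 \norm{F}_{L^1}+\sup_{t\neq0}|t|^{-1/2}\norm{F(\cdot+t)-F}_{L^1}\le C\norm{b}_{0,1/2}\norm{w}_V\norm{\tilde w}_V .
\end{align}

\begin{proof}[of Theorem \ref{thm:rigid}]
Take $b=\rho_\gamma\gamma'/J_\gamma^2$ in \eqref{eq:product}. For small $\norm{\gamma}_{1,\beta}$, Lemma \ref{lem:analytic} gives $\norm{\sigma_\gamma}_{0,\beta}\le C$ and $\norm{b}_{0,1/2}\le C\norm{\gamma}_{1,\beta}$. Consider the Littlewood--Paley pieces of frequency $2^j$. That of $\sigma_\gamma'$ is $O(2^{j(1-\beta)})$ in $L^\infty$. That of $F$ is bounded in $L^1$ by $C2^{-j/2}$ times the left side of \eqref{eq:product}. Hence
\[
 \Big|\int W_\gamma w\tilde w\Big|=\Big|\int\sigma_\gamma'F\Big|
 \le C\sum_{j\ge0}2^{j(1/2-\beta)}\,\norm{\gamma}_{1,\beta}\norm{w}_V\norm{\tilde w}_V .
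\]
The series converges since $\beta>1/2$. Together with Lemmas \ref{lem:split} and \ref{lem:lax} this gives $\norm{Q_\gamma-Q_0}\le C\norm{\gamma}_{1,\beta}$. The nullity is upper semicontinuous at the Fredholm form $Q_0$, so \eqref{eq:defnull} completes the proof.
\end{proof}

\subsection{Oscillating Walls}
At the exponent $1/2$ the potential $W_\gamma$ need not be small. For $M\in\N$ define
\begin{align}
 f_M(y):=\Big(\frac{2}{cM}\Big)^{1/2}\sum_{j=1}^M2^{-3j/2}\sin(2^jy),
\end{align}
where $c$ is the type of $A_0$. Below, $k$ runs through the positive multiples of $2\pi/|\Gamma_0|$.

\begin{lemma}
\label{lem:wrinkle}
Let $a\in C_c^\infty(\Gamma_0^w)$ and $\gamma_k(x):=k^{-3/2}a(x)f_M(kx)$. Then
\begin{align}
\label{eq:size}
 \norm{\gamma_k}_{1,1/2}\le C_0M^{-1/2}\norm{a}_{L^\infty}+o(1)\qquad\mbox{as }k\to\infty,
\end{align}
with $C_0$ independent of $a$ and $M$. Moreover, $Q_{\gamma_k}$ converges in norm to the form
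\begin{align}
 (w,\tilde w)\mapsto\dual{(A_0-a^2)(\sigma_0w),\sigma_0\tilde w}.
\end{align}
For fixed $M$, both statements are uniform for $a$ in bounded subsets of $C^\infty(\Gamma_0)$.
\end{lemma}
\begin{proof}
Write $f=f_M$. Since $\sum_j2^{-j/2}\min(2,2^j|t|)\le C|t|^{1/2}$, the $C^{0,1/2}$ seminorm of $f'$ is at most $CM^{-1/2}$. So \eqref{eq:size} follows from
\begin{align}
\label{eq:slope}
 \gamma_k'=k^{-1/2}af'(kx)+k^{-3/2}a'f(kx).
\end{align}

We have $\norm{\gamma_k}_{1,1/5}=O(k^{-3/10})$ and $\norm{\gamma_k}_{2,1/5}=O(k^{7/10})$. By Lemma \ref{lem:lax}, $t_{\gamma_k}$ tends to $t_0=Q_0$. By \eqref{eq:tame} and \eqref{eq:T}, on the wall,
\[
 \sigma_{\gamma_k}'=-\big(A_0(\sigma_0\gamma_k)\big)'+O(k^{2/5})
 =-c\,k^{1/2}\sigma_0\,a\,(|D|f')(kx)+O(k^{2/5}).
\]
The second equality holds because $\partial_\tv A_0$ has principal symbol $ic\xi|\xi|$ and $f$ is a trigonometric polynomial. Also $\rho_{\gamma_k}/J_{\gamma_k}^2=\sigma_0+O(k^{-3/10})$. With \eqref{eq:slope} we obtain, in the maximum norm,
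\[
 W_{\gamma_k}=-\sigma_0^2a^2\,(cf'\,|D|f')(kx)+O(k^{-1/10}).
\]
The trigonometric polynomial $cf'\,|D|f'$ has mean value one. Its other modes contribute forms of norm $O(k^{-1/2})$. Indeed, for $F=\sigma_0^2a^2w\tilde w$ and a frequency $\xi\ne0$ we have
\[
 \Big|\int e^{i\xi x}F\,dx\Big|\le\tfrac12\norm{F(\cdot+\pi/\xi)-F}_{L^1},
\]
and \eqref{eq:product} applies. All constants depend on finitely many derivatives of $a$.
\end{proof}

\subsection{Potentials with Prescribed Nullity}
It is not enough to find one $a$ for which $A_0-a^2$ has nullity $N$, since the error in Lemma \ref{lem:wrinkle} could destroy the kernel. Following the idea of \cite{CdV}, we work with families. Let $N\ge1$, and let $\ball$ be a closed ball around zero in the space of real symmetric $N\times N$ matrices. A \emph{family} is a norm continuous map $s\mapsto F_s$ from $\ball$ to the bounded symmetric forms on a real Hilbert space.

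\begin{definition}[Stable Family]
A family is $N$-stable if every family which is sufficiently close to it, uniformly on $\ball$, has a member of nullity exactly $N$.
\end{definition}

This property is open. It is preserved under multiplication by a nonzero number and under a change of variables by isomorphisms which depend continuously on $s$. For a form on a direct sum $X_0\oplus X_1$ we denote the blocks by $F^{ij}$.

\begin{lemma}
\label{lem:stable}
\begin{enumerate}
\item[(i)] The family $F_s=s$ on $\R^N$ is $N$-stable.
\item[(ii)] Suppose that all $F_s^{11}$ are invertible. Then $F$ is $N$-stable if and only if its Schur complement $F^{00}-F^{01}(F^{11})^{-1}F^{10}$ is.
\item[(iii)] Suppose that $F^{00}$ is $N$-stable and that $\Pi$ is an invertible symmetric form on $X_1$. If families $F^{(j)}$ converge uniformly to $F$ and $L_j\to\infty$, then $F^{(j)}+L_j(0\oplus\Pi)$ is $N$-stable for large $j$.
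\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $E$ is continuous and small, then $s\mapsto-E_s$ maps $\ball$ to itself. At a Brouwer fixed point we have $s+E_s=0$.

(ii) A form and its Schur complement have the same nullity. A small perturbation of $F$ causes a small perturbation of the complement. Conversely, every perturbation of the complement arises from the same perturbation of $F^{00}$.

(iii) For large $j$ the block on $X_1$ has an inverse of norm $O(1/L_j)$. So the Schur complements converge uniformly to $F^{00}$, and (ii) applies.
\end{proof}

We first solve a finite dimensional problem for point charges with logarithmic interaction. The charges will form $N$ clusters of $N+1$ points each, and the next lemma chooses the shape of a cluster.

For $\xi_0<\dots<\xi_N$ define a basis $e^0,\dots,e^N$ of $\R^{N+1}$ by
\begin{align}
 \sum_ke^m_k\,\xi_k^p=m!\,\delta_{mp},\qquad 0\le m,p\le N.
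\end{align}
The entries of $e^0$ have sum one and those of $e^1,\dots,e^N$ have sum zero. All entries $e^N_k=N!/\prod_{l\ne k}(\xi_k-\xi_l)$ are nonzero. For smooth $h$, Taylor's formula gives
\begin{align}
\label{eq:taylor}
 \delta^{-m}\sum_ke_k^m\,h(x+\delta\xi_k)=h^{(m)}(x)+O(\delta).
\end{align}
Let $Z=(Z_{kl})_{k<l}$ be given numbers and let $\nu\in\R^{N+1}$ have no zero entry. We write $Z[\nu]$ for the unique symmetric matrix with off-diagonal entries $Z_{kl}$ which annihilates $\nu$. It depends linearly on $Z$ and continuously on $\nu$, and it does not change when $\nu$ is rescaled.

\begin{lemma}
\label{lem:cluster}
There are $\xi_0<\dots<\xi_N$ such that, for $Z_{kl}=-\log(\xi_l-\xi_k)$, the restriction $Z^*$ of the form $Z[e^N]$ to the span of $e^1,\dots,e^{N-1}$ is invertible.
\end{lemma}
\begin{proof}
For $N=1$ there is nothing to show. In general, the determinant of this restriction in the given basis is a polynomial $\mathcal D(\xi,Z)$ in the $Z_{kl}$. Its coefficients are rational in $\xi$ and regular wherever the $\xi_k\in\mathbb C$ are distinct. For fixed real $\xi$ it is not the zero polynomial. Indeed, we can choose $Z$ so that $Z[e^N]$ is the orthogonal projection onto $(e^N)^\perp$, and then the restriction is positive definite.

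Suppose that $\mathcal D(\xi,(-\log(\xi_l-\xi_k))_{k<l})$ vanished for all increasing $\xi$. Continue this identity analytically in the complement of the hyperplanes $\xi_k=\xi_l$ in $\mathbb C^{N+1}$. A loop which encircles just one hyperplane changes the corresponding logarithm by $\pm2\pi i$ and leaves the others unchanged. Hence $\mathcal D(\xi,\cdot)$ vanishes on a translate of $(2\pi i\mathbb Z)^{N(N+1)/2}$. It is then the zero polynomial, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:charges}
Let $n=N(N+1)$. There are distinct points $y_1,\dots,y_n\in\R$, a ball $\ball$ and a family of symmetric $n\times n$ matrices $E_s$ with off-diagonal entries $-\log|y_k-y_l|$ whose restriction to $\R^n_0:=\{\nu\in\R^n;\ \sum_k\nu_k=0\}$ is $N$-stable.
\end{lemma}
\begin{proof}
\emph{Step 1: multipoles with prescribed interaction.} We construct distinct points $x_1,\dots,x_N$ and polynomials
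\[
 P_i(t)=\sum_{m=1}^Np_{im}(s)\,t^m,\qquad p_{iN}=1,
\]
with continuous coefficients, such that the functions $h_i(y):=-P_i(\partial_x)\log|x-y|\big|_{x=x_i}$ satisfy
\begin{align}
\label{eq:interaction}
 P_j(\partial_y)h_i(x_j)=s_{ij}\qquad\mbox{for }i<j\mbox{ and small }s.
\end{align}
Start with $x_1=0$ and $P_1=t^N$. Suppose that $x_i$ and $P_i$ have been found for $i<j$. Each $h_i'$ is a rational function with exactly one pole, located at $x_i$. So $h_1',\dots,h_{j-1}'$ are linearly independent, and their Wronskian for $s=0$ is nonzero at some new point $x_j$. The matrix $(h_i^{(m)}(x_j))_{1\le i,m<j}$ is then invertible for small $s$. Set $p_{jm}=0$ for $j\le m<N$, and solve the linear system \eqref{eq:interaction} for $p_{j1},\dots,p_{j,j-1}$. After $N$ steps we fix a small ball $\ball$ on which everything is defined.

\emph{Step 2: clusters.} Take $\xi$ and $Z$ from Lemma \ref{lem:cluster}. For small $\delta>0$, let the points $y$ be the numbers $x_i+\delta\xi_k$. Write $e_i^m$ for the copy of $e^m$ on the $i$th cluster and put
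\[
 \nu_i:=\sum_{m=1}^Np_{im}(s)\,\delta^{-m}e_i^m,\qquad L:=\log(1/\delta).
\]
Since $\delta^N\nu_i\to e_i^N$ as $\delta\to0$, the entries of $\nu_i$ on its cluster are nonzero. Within a cluster, the prescribed off-diagonal entries of $E_s$ are $L+Z_{kl}$. We may therefore choose the diagonal of $E_s$ so that its $i$th diagonal block is
\[
 L\,\one\one^\intercal+Z[\nu_i]+s_{ii}|\nu_i|^{-2}\,\I,\qquad \one=(1,\dots,1)^\intercal .
\]

Let $\tilde E_s$ be $E_s$ without the terms $L\one\one^\intercal$. We express it in the basis consisting of the $\nu_i$ and the $e_i^m$ with $0\le m<N$. Within one cluster, as $\delta\to0$,
\[
 \tilde E_s(\nu_i,\nu_i)=s_{ii},\qquad \tilde E_s(\nu_i,e_i^m)=O(\delta^N),\qquad
 \tilde E_s(e_i^m,e_i^{p})\to Z[e^N](e^m,e^{p}).
\]
For $i\ne j$, \eqref{eq:taylor} and \eqref{eq:interaction} give
\begin{gather*}
 \tilde E_s(\nu_i,\nu_j)\to s_{ij},\qquad
 \tilde E_s(\nu_i,e_j^m)=\delta^m\big(h_i^{(m)}(x_j)+O(\delta)\big),\\
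 \tilde E_s(e_i^m,e_j^{p})=\delta^{m+p}\big(-\partial_x^m\partial_y^{p}\log|x-y|\big|_{(x_i,x_j)}+O(\delta)\big).
\end{gather*}
So all entries converge, uniformly in $s$.

We have $\R_0^n=X_0\oplus X_1$, where $X_0$ is spanned by the $\nu_i$ and the $e_i^m$ with $1\le m<N$, and
\[
 X_1=\Big\{\sum_it_ie_i^0;\ \sum_it_i=0\Big\}.
\]
In these coordinates the limit of $\tilde E_s$ on $X_0$ is $s\oplus Z^*\oplus\dots\oplus Z^*$. It is $N$-stable by Lemma \ref{lem:stable}(i) and (ii). The omitted terms equal $L(0\oplus\Pi)$, where $\Pi$ is the positive definite form $\sum_it_i^2$ on $X_1$. Lemma \ref{lem:stable}(iii) proves the claim for small $\delta$.
\end{proof}

The connection with our operators is that their Green functions have a logarithmic singularity.

\begin{lemma}
\label{lem:green}
Let $A$ be of type $c$, and suppose that its form has an inverse $G:V'\to V$. Let $I$ be an arc with $\bar I\subset\Gamma^w$. Then the kernel of $G$ on $\bar I\times\bar I$ is
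\begin{align}
 G(x,y)=\frac{1}{\pi c}\big(-\log|x-y|+r(x,y)\big),
\end{align}
where $r$ is continuous and symmetric.
\end{lemma}
\begin{proof}
A parametrix $\mathcal E$ of $A$ has principal symbol $(c|\xi|)^{-1}$. Operators of order $-2$ on a curve have continuous kernels. So the kernel of $\mathcal E$ is $-(\pi c)^{-1}\log|x-y|$ plus a continuous function.

Choose $\chi_1,\chi_2\in C_c^\infty(\Gamma^w)$ with $\chi_1=1$ on $\bar I$ and $\chi_2=1$ near the support of $\chi_1$. Then $A\chi_2\mathcal E\chi_1=\chi_1+\mathcal R$, where $\mathcal R$ has a smooth kernel. Thus $Gf=\chi_2\mathcal Ef-G\mathcal Rf$ for $f\in L^2(I)$. By interior elliptic regularity, $G$ maps $L^2(\Gamma^w)$ continuously to $H^1(I)\subset C^0(\bar I)$. So the kernel of $G\mathcal R$ is continuous on $\bar I\times\bar I$. The symmetry is inherited from $A$.
\end{proof}

\begin{lemma}
\label{lem:potential}
Let $A$ and $I$ be as in Lemma \ref{lem:green}, with $I$ open, and let $N\ge1$ and $\eta>0$. Then there are a ball $\ball$ and a continuous map $s\mapsto a_s$ from $\ball$ to a finite dimensional subspace of $C_c^\infty(I)$ such that $\int a_s^2<\eta$ and the family of forms $A-a_s^2$ on $V$ is $N$-stable.
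\end{lemma}
\begin{proof}
\emph{Step 1: points on the wall.} Take $y_k$ and $E_s$ from Lemma \ref{lem:charges}. Fix $x_*\in I$, and for small $\varrho>0$ put $x_k=x_*+\varrho y_k$ and $L=\log(1/\varrho)+r(x_*,x_*)$. Let $M_s$ be the matrix with off-diagonal entries $G(x_k,x_l)$ and diagonal entries
\[
 d_k(s):=(\pi c)^{-1}\big(L+(E_s)_{kk}\big).
\]
By Lemma \ref{lem:green}, $\pi cM_s=E_s+L\one\one^\intercal+o(1)$ as $\varrho\to0$. Apply Lemma \ref{lem:stable}(iii) to $\R^n=\R_0^n\oplus\R\one$. It shows that $M_s$ is $N$-stable for some small $\varrho$, which we now fix.

\emph{Step 2: narrow wells.} Choose $\psi\in C_c^\infty(-1,1)$ with $\norm{\psi}_{L^2}=1$, and let $X=L^2(-1,1)^n$. For small $\delta>0$ define $U:V\to X$ by
\[
 (U\mu)_k(t):=\psi(t)\,\mu(x_k+\delta t).
\]
The operator $UGU^*$ has the matrix kernel $\psi(t)G(x_k+\delta t,x_l+\delta t')\psi(t')$. Let $\Pi_0$ be the orthogonal projection onto $X_0=(\R\psi)^n$, and put $L_\delta=(\pi c)^{-1}\log(1/\delta)$. Lemma \ref{lem:green} gives
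\[
 UGU^*=L_\delta\Pi_0+K+o(1)\qquad\mbox{as }\delta\to0
\]
in the Hilbert--Schmidt norm, where $K$ is symmetric and independent of $\delta$. The block of $K$ on $X_0$ has off-diagonal entries $G(x_k,x_l)$. Denote its diagonal entries by $b_k$ and set
\[
 \lambda_k(s):=L_\delta+b_k-d_k(s).
\]
These numbers are positive for small $\delta$, and
\[
 UGU^*-\Diag(\lambda_k)=K+\Diag(d_k-b_k)+o(1)-L_\delta(\I-\Pi_0).
\]
The block of $K+\Diag(d_k-b_k)$ on $X_0$ is $M_s$. So $UGU^*-\Diag(\lambda_k)$ is $N$-stable for small $\delta$, by Lemma \ref{lem:stable}(iii).

Finally, consider the family
\[
 \begin{pmatrix}A&U^*\\U&\Diag(\lambda_k)\end{pmatrix}\qquad\mbox{on }V\oplus X .
\]
Both diagonal blocks are invertible. The two Schur complements are $\Diag(\lambda_k)-UGU^*$ and $A-U^*\Diag(\lambda_k^{-1})U$. Applying Lemma \ref{lem:stable}(ii) twice, we see that the second is $N$-stable. It equals $A-a_s^2$ with
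\[
 a_s(x):=\sum_{k=1}^n(\delta\lambda_k(s))^{-1/2}\,\psi\Big(\frac{x-x_k}{\delta}\Big),
\]
because the summands have disjoint supports. Moreover $\int a_s^2=\sum_k\lambda_k(s)^{-1}$ tends to zero with $\delta$, uniformly in $s$.
\end{proof}

\subsection{Loss of Approximate Controllability}
It remains to realize these potentials by oscillating walls.

\begin{proof}[of Theorem \ref{thm:flex}]
We first arrange for an invertible form. If $\defect(\Omega_0)=0$, the form of $A_0$ is invertible. We then take $A=A_0$ and an open arc $I$ whose closure lies in the given subarc. Otherwise, choose $\lambda>0$ such that $A_0-\lambda$ is invertible. Let $\chi\in C_c^\infty(\Gamma_0^w)$ satisfy $0\le\chi\le1$ and equal one outside a small neighborhood of the end points of the wall. Since $V$ embeds in $L^4$, the form of $A:=A_0-\lambda\chi^2$ is invertible if this neighborhood is small enough. We take an open arc $I$ on which $\chi=1$.

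Let $N\ge1$, and let $a_s$ be given by Lemma \ref{lem:potential}. Put $\tilde a_s=a_s$ in the first case and $\tilde a_s=\chi(\lambda+a_s^2)^{1/2}$ in the second. In both cases $\tilde a_s\in C_c^\infty(\Gamma_0^w)$ depends continuously on $s$ in every $C^j$ norm, and $A_0-\tilde a_s^2=A-a_s^2$ is $N$-stable. Multiplication by $\sigma_0$ is an automorphism of $V$. So the family
\begin{align}
\label{eq:limit}
 (w,\tilde w)\mapsto\dual{(A_0-\tilde a_s^2)(\sigma_0w),\sigma_0\tilde w}
\end{align}
is $N$-stable as well.

By Lemma \ref{lem:analytic} with $\beta=1/2$, there is $\varepsilon'>0$ such that $\norm{\gamma}_{1,1/2}<\varepsilon'$ implies the inequality in the theorem and that the flow in $\Omega_\gamma$ is attached. Fix $M$ with $C_0M^{-1/2}\max_s\norm{\tilde a_s}_{L^\infty}<\varepsilon'/2$ and put
\[
 \gamma_{k,s}(x):=k^{-3/2}\,\tilde a_s(x)f_M(kx).
\]
For large $k$ we have $\norm{\gamma_{k,s}}_{1,1/2}<\varepsilon'$ for all $s$. For each such $k$, the map $s\mapsto Q_{\gamma_{k,s}}$ is norm continuous: this follows from Lemma \ref{lem:lax} for the part $t_\gamma$ and from the last assertion of Lemma \ref{lem:analytic} for $W_\gamma$. By Lemma \ref{lem:wrinkle} these families converge uniformly to \eqref{eq:limit}. Hence for large $k$ there is an $s$ such that $Q_{\gamma_{k,s}}$ has nullity exactly $N$. By \eqref{eq:defnull}, $\gamma=\gamma_{k,s}$ has the required properties.

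For $N=0$ take $a_s=0$. The limit \eqref{eq:limit} is then invertible, and so is $Q_{\gamma_{k,s}}$ for large $k$.
\end{proof}

\begin{remark}
\label{rem:oblique}
The theorem concerns the linearization of \cite{LPF}, in which a wall moves along its own normal. This matters, because the observable is pulled back along the deformation. If $\defect(\Omega_0)=0$, then $t_\gamma$ is invertible for all small $\norm{\gamma}_{1,1/5}$ by Lemma \ref{lem:lax}. By \eqref{eq:T} and Lemma \ref{lem:kernel}, $T_\gamma$ then has dense image in $L^2(\Gamma_0^w)$. So in this case our examples become approximately controllable again if their walls are moved along the normal of $\Omega_0$.
\end{remark}

\section{Stokes Flow in the Disc}
\label{sec:disc}
For attached potential flow the operator $\Lambda+\kappa$ does not depend on $g$, and its form on $V$ is positive definite if the wall is convex. For Stokes flow the operator does depend on $g$. We show that this alone produces every positive defect.

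\begin{theorem}
\label{thm:disc}
Let $\Omega$ be the unit disc, with any division of its boundary as in Section \ref{sec:setup}, and let $g_0$ be inflow data. For every $N\ge1$ and $\varepsilon\in(0,1)$ there are inflow data $g$, equal to $g_0$ near $\overline{\Gamma^w}$, such that the wall shear stress satisfies $\norm{z-1}_{C^1(\overline{\Gamma^w})}<\varepsilon$ and $d\somap_s$ has defect $N$.
\end{theorem}

We need an approximation lemma. Its proof is the duality argument used for the fractional Laplacian in \cite{GSU}.

\begin{lemma}
\label{lem:runge}
The restrictions of the functions $\Lambda h$ with $h\in C_c^\infty(\Gamma\setminus\overline{\Gamma^w})$ are dense in $C^2(\overline{\Gamma^w})$.
\end{lemma}
\begin{proof}
A functional which annihilates them defines a distribution $\nu$ supported in $\overline{\Gamma^w}$ with $\Lambda\nu=0$ on $\Gamma\setminus\overline{\Gamma^w}$. The harmonic function $\mathcal P\nu$ thus has zero Cauchy data on an open arc. It vanishes by unique continuation, so $\nu=0$. Since smooth functions are dense in $C^2(\overline{\Gamma^w})$, the functional is zero.
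\end{proof}

\begin{proof}[of Theorem \ref{thm:disc}]
On the unit circle $\Lambda=|D|$ and $\Lambda^2=-\partial_\tv^2$. In polar coordinates $(r,x)$, the function $\frac12(r^2-1)r^{|k|}e^{ikx}$ shows that $B=2\Lambda+2$. The stream function for $g=e^{ikx}$ is
\[
 \Psi=\Big(1+\frac{|k|}{2}(1-r^2)\Big)r^{|k|}e^{ikx},\qquad\mbox{with}\quad \omega=2|k|(|k|+1)r^{|k|}e^{ikx}.
\]
For general $g$ we get $\omega=2(\Lambda^2+\Lambda)g$ and $\partial_\nv\omega=2(\Lambda^3+\Lambda^2)g$ on $\Gamma$. On the wall $\Lambda^2g=0$. There we obtain, for attached flows,
\begin{align}
\label{eq:disc}
 z=2\Lambda g,\qquad \partial_\nv\omega=-z'',\qquad A=2\Lambda+2+z''/z .
\end{align}

The form of $2\Lambda+2$ is invertible on $V$. Lemma \ref{lem:potential} gives $a_s$ with $\int a_s^2<\eta$ such that $2\Lambda+2-a_s^2$ is $N$-stable. On each closed wall arc solve
\[
 \zeta_s''=-a_s^2\zeta_s,\qquad \zeta_s=1\ \mbox{ and }\ \zeta_s'=0\ \mbox{ at the initial point}.
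\]
Then $s\mapsto\zeta_s$ is continuous in $C^2(\overline{\Gamma^w})$. For $\eta\le1$, Gronwall's inequality gives $\norm{\zeta_s-1}_{C^1}\le C\eta$ with an absolute constant $C$. We choose $\eta$ with $C\eta<\varepsilon/2$.

By Lemma \ref{lem:runge} and a finite partition of unity on $\ball$, there is a continuous map $s\mapsto h_s$ into a finite dimensional subspace of $C_c^\infty(\Gamma\setminus\overline{\Gamma^w})$ such that $z_s:=2\Lambda(g_0+h_s)$ is as close to $\zeta_s$ in $C^2(\overline{\Gamma^w})$ as we wish, uniformly in $s$. Then $\norm{z_s-1}_{C^1}<\varepsilon$, so these flows are attached. By \eqref{eq:disc}, their forms are uniformly close to the $N$-stable family $2\Lambda+2-a_s^2$. One of them has nullity $N$, and Lemma \ref{lem:kernel} completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
For attached flows in smooth simply connected domains, finiteness is the only general restriction on the defect of the two linearized operators. The exceptional subspace in the Stokes result of \cite{LPF} cannot be omitted, and its dimension is unbounded even for the disc. Without a curvature condition, the potential flow operator can also lose any finite number of directions. For fixed inflow, approximate controllability persists under smooth wall perturbations which are small in $C^{1,\beta}$ exactly when $\beta>1/2$. A design method based on normal deformations can therefore meet a degenerate linearization although the shape, its normal and its wall stress have hardly changed. Near a controllable design this is avoided by keeping the perturbation small in a H\"older norm above the threshold, or by keeping the direction of deformation fixed as in Remark \ref{rem:oblique}.

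\begin{appendix}
\section{Results from Elliptic Theory}
\label{sec:appendix}
Let $\Omega\subset\R^2$ be a bounded domain of class $C^\infty$. The first result consists of the Schauder estimates for data in divergence form.

\begin{theorem}[see \cite{GT} for (i) and \cite{GM, ADN} for (ii)]
\label{thm:schauder}
Let $0<\beta<1$ and $j\in\{0,1\}$. Each of the following solution operators $\mathcal L$ is bounded from $C^{j,\beta}(\bar\Omega)$ to $C^{j,\beta}(\bar\Omega)$.
\begin{enumerate}
\item[(i)] $\mathcal LF=Du$, where $-\Delta u=\Div F$ in $\Omega$ and $u=0$ on $\Gamma$.
\item[(ii)] $\mathcal L(F,h)=(D\uv,p)$, where $-\Delta\uv+\nabla p=\Div F$ and $\Div\uv=h-|\Omega|^{-1}\int_\Omega h$ in $\Omega$, $\uv=0$ on $\Gamma$, and $\int_\Omega p=0$.
\end{enumerate}
\end{theorem}

We use the basic calculus of pseudodifferential operators on a closed curve, including their mapping properties in Sobolev spaces and in H\"older spaces of noninteger order \cite{Taylor}, together with the following fact.

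\begin{lemma}[see \cite{BdM, Taylor}]
\label{lem:symbols}
Let $\mathcal P:L^2(\Gamma)\to L^2(\Omega)$ be the harmonic extension. Then $\Lambda$ and $\mathcal P^*\mathcal P$ are symmetric classical pseudodifferential operators with principal symbols $|\xi|$ and $(2|\xi|)^{-1}$. The second is injective, and its inverse is a classical pseudodifferential operator with principal symbol $2|\xi|$.
\end{lemma}

The last result is a case of the inversion formula for the finite Hilbert transform.

\begin{lemma}[see {\cite[Section 4.3]{Tricomi}}]
\label{lem:tricomi}
Let $h\in L^2(\R)$ be supported in $[-1,1]$, and let its Hilbert transform be constant on $(-1,1)$. Then $h(x)=(a+bx)(1-x^2)^{-1/2}$ on $(-1,1)$ with constants $a$ and $b$. Since $h$ is square integrable, $h=0$.
\end{lemma}
\end{appendix}

\end{document}
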